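# Hermitian Quaternion Toeplitz Matrices with Non-integrable Generating Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when the Grenander–Szegő formula holds, with a given measurable function $f$, for a sequence of Hermitian quaternion Toeplitz matrices and for all its banded Hermitian Toeplitz perturbations. This happens if and only if the formal series of the entries has Padé-type approximants, with denominators of degree $o(n)$, that converge to $f$ in measure. No integrability or growth condition is imposed, and block multilevel matrices are included. The criterion is met whenever the Cesàro means of some integer order converge in measure, which contains the known theorems for $L^1$ functions and for measures. For one-level matrices, it is also met whenever the Abel means have nontangential limits almost everywhere. Radial Abel limits suffice if the entries are $O(|k|^{-1/2})$, and we show that no weaker order of decay is enough.

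**Key words:** quaternion Toeplitz matrix, Grenander–Szegő theorem, generating function, convergence in measure, Padé-type approximant.

## 1 Introduction

Let $\mathbb H$ be the real algebra of quaternions, with units $\mathtt i,\mathtt j,\mathtt k$ satisfying $\mathtt i^2=\mathtt j^2=\mathtt k^2=\mathtt{ijk}=-1$. Any quaternions $t_k$ with $t_{-k}=\bar t_k$ define Hermitian Toeplitz matrices and a formal series,

$$T_n=[t_{k-l}]_{k,l=0}^{n-1},\qquad \sum_{k\in\mathbb Z}t_ke^{\mathtt ikx}.\tag{1.1}$$

Lin, Ng and Pan [10, Theorem 2.2] proved a quaternion Grenander–Szegő theorem. If (1.1) is the Fourier series of $f\in L^2$, then for every continuous $F$ with compact support,

$$\lim_{n\to\infty}\frac1n\sum_{s=1}^nF(\lambda_s(T_n))=\frac1{4\pi}\int_{-\pi}^{\pi}\big[F(f_+(x))+F(f_-(x))\big]dx.\tag{1.2}$$

Here $f_\pm$ are the eigenvalues of a $2\times2$ complex matrix $G[f]$, recalled in (1.3).

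Lailoune, Loi and Serra-Capizzano [9] extended (1.2) to block multilevel matrices with $f\in L^1$. For complex matrices, the classical theorem [7] was extended to $L^1$ in [16, 13] and to Radon measures in [15]. Beyond measures, the results known to us concern special families, such as formal expansions of rational functions [14] and certain rescaled covariance matrices [12]. Extreme eigenvalues for polynomially growing entries are studied in [5].

The right-hand side of (1.2) makes sense for functions that are merely measurable. The aim of this paper is to find the exact relation between the entries and such a function under which (1.2) holds stably. By *stably* we mean that the formula also holds for $f+g$ when the banded Hermitian Toeplitz matrix generated by a trigonometric polynomial $g$ is added to $T_n$. Some requirement of this kind is needed to identify $f$, because (1.2) sees only the distribution of $f_\pm$.

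Theorem 2.1 shows that (1.2) holds stably if and only if there are nonzero trigonometric polynomials $Q_n$, with real coefficients and degree $m=o(n)$, such that

$$\Big[\sum_{|k|<n-m}\Big(\sum_l t_{k-l}\widehat Q_n(l)\Big)e^{\mathtt ikx}\Big]Q_n(x)^{-1}\longrightarrow f(x)\quad\text{in measure}.$$

The theorem is proved for block multilevel matrices with arbitrary entries. We then show that it applies to every series that is Cesàro summable in measure, of any integer order. For one-level matrices, it also applies to every series that is nontangentially Abel summable almost everywhere. For radial Abel summability in one level, we find the exact decay of the entries that is needed. As far as we know, the criterion and these summability theorems are new for complex matrices too.

The paper is arranged as follows. Section 2 introduces generalized generating functions and proves the main theorem. Section 3 treats summable series and gives examples. Section 4 contains concluding remarks, and three proofs are placed in the appendices.

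### 1.1 Preliminaries

We identify $\mathbb R+\mathbb R\mathtt i$ with $\mathbb C$. Another choice of orthonormal imaginary units, as in [10], changes only the notation. A quaternion matrix is uniquely $A=A_1+A_2\mathtt j$ with $A_1,A_2$ complex. Put

$$\mathcal M(A)=\begin{bmatrix}A_1&-A_2\\ \bar A_2&\bar A_1\end{bmatrix}.$$

The map $\mathcal M$ is real-linear and preserves products and conjugate transposes. If $A$ is Hermitian, its right eigenvalues $\lambda_s(A)$ are real, and listing each of them twice gives the eigenvalues of $\mathcal M(A)$ [17]. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

Fix a number of levels $d$ and a block size $r$, and put $b=2r$. The setting of [10] is $d=r=1$. Inequalities, absolute values and integer parts of multi-indices are taken componentwise. For $n=(n_1,\dots,n_d)$, let $N=n_1\cdots n_d$ and $\Lambda_n=\{k\in\mathbb Z^d:0\le k<n\}$. The notation $n\to\infty$ means $\min_in_i\to\infty$. Throughout,

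$$t_k\in\mathbb H^{r\times r},\qquad t_{-k}=t_k^*,\qquad T_n=[t_{k-l}]_{k,l\in\Lambda_n}.$$

Let $\mu$ be normalized Lebesgue measure on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Measurable functions are finite almost everywhere (a.e.).

A trigonometric polynomial is a finite sum $h(x)=\sum_k\widehat h(k)e^{\mathtt ik\cdot x}$. We write $\deg h\le m$ if $\widehat h(k)=0$ unless $|k|\le m$, and we put $T_n[h]=[\widehat h(k-l)]_{k,l\in\Lambda_n}$. The polynomial with coefficients $\widehat h(-k)^*$ is denoted by $h^\dagger$, and $h$ is called *Hermitian* if $h=h^\dagger$.

For $f=f_1+f_2\mathtt j:\mathbb T^d\to\mathbb H^{r\times r}$, define

$$G[f](x)=\begin{bmatrix}f_1(x)&-f_2(-x)\\ \overline{f_2(x)}&\overline{f_1(-x)}\end{bmatrix}\in\mathbb C^{b\times b}.\tag{1.3}$$

For $d=r=1$, this matrix is Hermitian a.e. exactly when $f_1$ is real and $f_2$ is odd, and it is then the matrix used in [10]. Since $\mathtt jz=\bar z\mathtt j$ for complex $z$, we have

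$$G[ae^{\mathtt ik\cdot x}]=\mathcal M(a)e^{\mathtt ik\cdot x},\qquad G[h^\dagger]=G[h]^*,\qquad G[fQ]=Q\,G[f].\tag{1.4}$$

Here $a\in\mathbb H^{r\times r}$, and $Q$ is any scalar trigonometric polynomial with real coefficients. Also, $\mathcal M(T_n)$ is permutation similar to the complex block Toeplitz matrix $[\mathcal M(t_{k-l})]$.

**Definition 1.1.** For a complex square matrix $X$, let $\rho(X)$ be the least $\epsilon\ge0$ such that the proportion of singular values of $X$ exceeding $\epsilon$ is at most $\epsilon$. For a measurable matrix-valued function, the proportion is averaged over $\mathbb T^d$. In the quaternion case, put $\rho(T)=\rho(\mathcal M(T))$ and $\rho(f)=\rho(G[f])$.

The eigenvalue and singular value distributions of a matrix-valued function are averaged in the same way. The next lemma collects standard facts from the theory of approximating classes of sequences [6, 3].

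**Lemma 1.1.**

**(i)** $\rho(X+Y)\le\rho(X)+\rho(Y)$ and $\rho(X^*)=\rho(X)$. For functions of a fixed size, $\rho(X_j)\to0$ if and only if $X_j\to0$ in measure.

**(ii)** If $X,Y$ are Hermitian, the Lévy distance between their eigenvalue distributions is at most $\rho(X-Y)$.

**(iii)** If singular value distributions converge weakly to a probability distribution, the corresponding values of $\rho$ converge to that of the limit.

**(iv)** For a trigonometric polynomial $h$, we have $\rho(T_n[h])\to\rho(h)$. If $h$ is Hermitian, the eigenvalue distribution of $T_n[h]$ converges weakly to that of $G[h]$.

*Proof.* Parts (i) and (ii) follow from Weyl's inequalities, applied pointwise in the case of functions. For (iii), note that $\rho$ is the Lévy distance from the singular value distribution to the unit mass at $0$.

For (iv), changing $o(N)$ rows of $T_n[G[h]]$ produces a multilevel block circulant. This circulant is unitarily similar to the direct sum of the values of $G[h]$ on a uniform grid. Convergence of Riemann sums and (iii) finish the proof. ∎

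## 2 Quaternion Toeplitz Matrices

### 2.1 Generalized Generating Functions

**Definition 2.1.** A measurable $f:\mathbb T^d\to\mathbb H^{r\times r}$ is a *generalized generating function* of $\{T_n\}$ if the following holds for some integer $L\ge1$ and some numbers $0\le\delta_n\to0$. For all large $n$, with $m=\lfloor\delta_nn\rfloor$, there are a nonzero scalar trigonometric polynomial $Q_n$ with real coefficients and a trigonometric polynomial $P_n$ with coefficients in $\mathbb H^{r\times r}$ such that

$$\deg Q_n\le m,\qquad\deg P_n\le Ln,\qquad \widehat P_n(k)=\sum_lt_{k-l}\widehat Q_n(l)\quad\text{for }|k|<n-m,\tag{2.1}$$

and $P_nQ_n^{-1}\to f$ in measure as $n\to\infty$.

The relations (2.1) are of the kind that defines linear Fourier–Padé and Padé-type approximants [2]. They involve only entries of $T_n$. A nonzero trigonometric polynomial vanishes only on a null set, so the quotient is defined a.e.

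The next two lemmas connect such quotients with singular values, one in each direction. Both concern an arbitrary complex matrix $A=[c_{k-l}]_{k,l\in\Lambda_n}$ with $b\times b$ blocks. We identify $u\in\mathbb C^{bN}$ with the $\mathbb C^b$-valued polynomial $\sum_{k\in\Lambda_n}u_ke^{\mathtt ik\cdot x}$, and we write $(c*\widehat Q)(k)=\sum_lc_{k-l}\widehat Q(l)$.

**Lemma 2.1.** Let $0\le\delta<1/2$ and $m=\lfloor\delta n\rfloor$. Let $Q\not\equiv0$ be a scalar trigonometric polynomial with $\deg Q\le m$. Let $P$ be a $\mathbb C^{b\times b}$-valued one with $\deg P\le Ln$ and $\widehat P(k)=(c*\widehat Q)(k)$ for $|k|<n-m$. Then, for every $\epsilon>0$, the proportion of singular values of $A$ exceeding $\epsilon$ is at most

$$2d\delta+(L+1)^d\mu(B),\qquad B=\{x:\|P(x)\|>\epsilon|Q(x)|\}.$$

*Proof.* Let $W$ be the space of $\mathbb C^b$-valued polynomials whose frequencies $j$ satisfy $m\le j<n-m$. Then

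$$\dim W=b\prod_i(n_i-2m_i)\ge bN(1-2d\delta).$$

The map $w\mapsto u=Qw$ sends $W$ injectively into $\mathbb C^{bN}$. If $k\in\Lambda_n$ and $m\le j<n-m$, then $|k-j|<n-m$. Hence

$$(Au)_k=\sum_j(c*\widehat Q)(k-j)\,w_j=\sum_j\widehat P(k-j)\,w_j,$$

and so

$$\langle Au,v\rangle=\int v(x)^*P(x)w(x)\,d\mu\qquad\text{for all }v\in\mathbb C^{bN}.\tag{2.2}$$

Consider the uniform grid with $(L+1)n_i$ points in direction $i$, translated by $\theta\in\mathbb T^d$. The mean of a trigonometric polynomial over this grid equals its integral if all its frequencies satisfy $|k|<(L+1)n$. This applies to $v^*Pw$, to $\|u(x)\|^2$ and to $\|v(x)\|^2$.

By averaging over $\theta$, we can choose a grid with at most $(L+1)^dN\mu(B)$ points in $B$. Require $w$ to vanish at these points. This imposes at most $bN(L+1)^d\mu(B)$ linear conditions. At every grid point we then have

$$|v(x)^*P(x)w(x)|\le\epsilon\|v(x)\|\,\|u(x)\|.$$

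By (2.2) and the Cauchy–Schwarz inequality on the grid, $\|Au\|\le\epsilon\|u\|$. This holds on a subspace of codimension at most $bN\,(2d\delta+(L+1)^d\mu(B))$, and the Courant–Fischer theorem gives the result. ∎

For the converse, it is easy to find $Q$ for which $P$ is small compared with $Q$ in the $L^2$ norm. We need the comparison at most points, so $Q$ must not be concentrated on a small set. A random choice achieves this.

**Lemma 2.2.** Let $0<\delta<1/2$ and $m=\lfloor\delta n\rfloor$, and suppose $\rho(A)\le\delta^{d+2}$. Then there is a scalar trigonometric polynomial $Q$ with real coefficients and $\deg Q\le m$ such that $P(x)=\sum_{|k|<n-m}(c*\widehat Q)(k)e^{\mathtt ik\cdot x}$ satisfies

$$\mu\{x:\|P(x)\|\ge\delta|Q(x)|\}\le C_1\delta,\qquad C_1=2^{d+2}b^2+2^db+2.$$

In particular, $Q\not\equiv0$ if $C_1\delta<1$.

*Proof.* Put $\epsilon=\delta^{d+2}$. There is a subspace $Y\subset\mathbb C^{bN}$ of codimension at most $\epsilon bN$ on which $\|Au\|\le\epsilon\|u\|$. Identify $Q$ with its coefficient vector $q\in\mathbb R^D$, where

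$$D=\prod_i(2m_i+1)\ge\delta^dN.$$

Let $\gamma$ run through $\prod_i\{m_i,\,n_i-1-m_i\}$, and let $\mathbf e$ run through the standard basis of $\mathbb C^b$. Since $2m<n$, each polynomial $u^{\gamma,\mathbf e}=e^{\mathtt i\gamma\cdot x}Q(x)\mathbf e$ has its frequencies in $\Lambda_n$.

Let $V\subset\mathbb R^D$ consist of those $q$ for which all these polynomials lie in $Y$. The real codimension of $V$ is at most

$$2\cdot2^db\cdot\epsilon bN\le\eta D,\qquad\eta=2^{d+1}b^2\delta^2.$$

We have $(Au^{\gamma,\mathbf e})_k=(c*\widehat Q)(k-\gamma)\mathbf e$, and the sets $\Lambda_n-\gamma$ cover $\{k:|k|<n-m\}$. Therefore

$$\int\|P\|_F^2\,d\mu\le2^db\,\epsilon^2\|q\|^2\qquad\text{for }q\in V.\tag{2.3}$$

Now let $q$ be a standard Gaussian vector in $V$, and write $\mathcal E$ for expectation. Since $\mathcal E\|q\|^2\le D$, Markov's inequality and (2.3) give

$$\mathcal E\,\mu\{\|P\|\ge\delta^2\sqrt D\}\le2^db\,\epsilon^2\delta^{-4}\le2^db\,\delta.\tag{2.4}$$

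Put $K(x)=\mathcal E|Q(x)|^2$. This is the sum of the squared lengths of the projections onto $V$ of the vectors $(\cos l\cdot x)_{|l|\le m}$ and $(\sin l\cdot x)_{|l|\le m}$. Hence $K\le D$. Also $\int K\,d\mu=\dim V\ge(1-\eta)D$, so $K\ge D/2$ outside a set of measure at most $2\eta$.

Where $K(x)\ge D/2$, the real or the imaginary part of $Q(x)$ is a centered Gaussian variable of variance at least $D/4$. At such a point, the probability that $|Q(x)|\le\delta\sqrt D$ is at most $4\delta/\sqrt{2\pi}\le2\delta$. Thus

$$\mathcal E\,\mu\{|Q|\le\delta\sqrt D\}\le2\eta+2\delta.\tag{2.5}$$

Outside the two sets in (2.4) and (2.5), we have $\|P\|<\delta|Q|$. The sum of their measures has expectation at most $C_1\delta$, so some $q\in V$ has the required property. ∎

### 2.2 The Grenander–Szegő Theorem

**Theorem 2.1.** Let $t_k\in\mathbb H^{r\times r}$, $k\in\mathbb Z^d$, be arbitrary subject to $t_{-k}=t_k^*$. Let $f:\mathbb T^d\to\mathbb H^{r\times r}$ be measurable. The following statements are equivalent.

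**(i)** $f$ is a generalized generating function of $\{T_n\}$.

**(ii)** For every $\epsilon>0$ there is a Hermitian trigonometric polynomial $h$ with

$$\rho(f-h)<\epsilon,\qquad\limsup_{n\to\infty}\rho(T_n-T_n[h])<\epsilon.$$

**(iii)** $G[f]$ is Hermitian a.e., and for every Hermitian trigonometric polynomial $g$ and every bounded continuous $F:\mathbb R\to\mathbb R$,

$$\lim_{n\to\infty}\frac1{rN}\sum_{s=1}^{rN}F\big(\lambda_s(T_n+T_n[g])\big)=\frac1{2r}\int\operatorname{tr}F\big(G[f+g](x)\big)\,d\mu.\tag{2.6}$$

When these statements hold, $f$ is determined a.e. by the entries, and $P_n$ in Definition 2.1 can be chosen with all its frequencies in $|k|<n-m$.

For $d=r=1$ and $g=0$, formula (2.6) is (1.2).

*Proof.* We use the density of trigonometric polynomials among measurable functions, for convergence in measure.

*(i) implies (ii).* Fix $\epsilon>0$ and put $\eta=\epsilon/(2(L+1)^d)$. Choose a trigonometric polynomial $h$ with

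$$\mu\{\|G[f-h]\|>\epsilon/2\}<\eta.$$

Then $\rho(f-h)\le\epsilon$. For large $n$ we have $\deg(hQ_n)\le Ln$. Apply Lemma 2.1 with $c_k=\mathcal M(t_k-\widehat h(k))$, $Q=Q_n$ and

$$P=G[P_n-hQ_n]=Q_n\,G[P_nQ_n^{-1}-h].$$

Since $P_nQ_n^{-1}\to f$ in measure, the set $B$ of that lemma has measure at most $\eta+o(1)$. The proportion of singular values exceeding $\epsilon$ is therefore at most $\epsilon/2+o(1)$. Hence $\limsup\rho(T_n-T_n[h])\le\epsilon$.

It remains to make $h$ Hermitian. Because $T_n$ is Hermitian, the last bound also holds for $h^\dagger$. Lemma 1.1 gives

$$\rho(h-h^\dagger)=\lim\rho(T_n[h-h^\dagger])\le2\epsilon.$$

So $(h+h^\dagger)/2$ satisfies both bounds with $3\epsilon$ in place of $\epsilon$. Since $\epsilon$ is arbitrary, (ii) follows.

*(ii) implies (i).* Let $j>C_1$ be an integer. By (ii), there is a polynomial $h_j$ with $\rho(f-h_j)\le j^{-d-2}$ and $\rho(T_n-T_n[h_j])\le j^{-d-2}$ for large $n$. Lemma 2.2, with $\delta=1/j$ and $c_k=\mathcal M(t_k-\widehat h_j(k))$, provides a nonzero $Q$. Put

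$$P=\sum_{|k|<n-m}(t*\widehat Q)(k)e^{\mathtt ik\cdot x},\qquad m=\lfloor n/j\rfloor.$$

For large $n$, all frequencies of $h_jQ$ lie in $|k|<n-m$. Thus $G[P-h_jQ]$ is exactly the matrix polynomial estimated in Lemma 2.2. By (1.4), $\rho(PQ^{-1}-h_j)\le C_1/j$, and consequently

$$\rho(PQ^{-1}-f)\le(C_1+1)/j.$$

This holds whenever $\min_in_i\ge\nu_j$, and we may take the thresholds $\nu_j$ strictly increasing. For $\nu_j\le\min_in_i<\nu_{j+1}$, use this pair $(P,Q)$ and put $\delta_n=1/j$. This proves (i), with $P_n$ of the stated form.

*(ii) implies (iii).* The function $G[f]$ is a limit in measure of Hermitian functions $G[h]$, so it is Hermitian a.e. Fix $g$, and take $h$ as in (ii). Consider the eigenvalue distributions of

$$T_n+T_n[g],\qquad T_n[h+g],\qquad G[h+g],\qquad G[f+g].$$

By Lemma 1.1, the Lévy distances between consecutive ones are, for large $n$, at most $\epsilon$, $o(1)$ and $\epsilon$. So the first converges weakly to the last, which is (2.6).

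*(iii) implies (ii).* If polynomials $h$ tend to $f$ in measure, then so do $(h+h^\dagger)/2$, because $G[f]$ is Hermitian. Choose a Hermitian $h$ with $\rho(f-h)<\epsilon$, and use (2.6) with $g=-h$. The singular values of a Hermitian matrix are the moduli of its eigenvalues. Lemma 1.1(iii) therefore gives

$$\rho(T_n-T_n[h])\to\rho(f-h)<\epsilon.$$

Finally, suppose $f$ and $f'$ both satisfy (ii), with polynomials $h$ and $h'$. Then $\rho(h-h')=\lim\rho(T_n[h-h'])\le2\epsilon$, so $\rho(f-f')\le4\epsilon$. Hence $f=f'$ a.e. ∎

**Remark 2.1.** Condition (ii) expresses that $\{T_n\}$ is a generalized locally Toeplitz sequence with symbol $G[f]$, in the terminology of [6, 3]. Its equivalence with (iii) is a routine consequence of that theory. The new part of the theorem is the equivalence with (i).

**Remark 2.2.** The perturbations $g$ cannot be left out of the converse. For example, when $d=1$, the case $g=0$ of (2.6) does not distinguish $f(x)$ from $f(x+\pi)$. For a constant $f=\lambda I$ with $\lambda$ real, however, the case $g=0$ already gives (ii) with $h=\lambda I$. So the eigenvalue distribution of $T_n$ converges to the unit mass at $\lambda$ if and only if $\lambda I$ is a generalized generating function.

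## 3 Summable Trigonometric Series

We now give conditions that can be checked on the series itself. In each case, Theorem 2.1 turns the conclusion into formula (2.6).

### 3.1 Cesàro Means

For an integer $\alpha\ge0$, put $a_j=\binom{j+\alpha}{\alpha}$ and define the Cesàro means

$$\sigma_n^\alpha(x)=\sum_{|k|\le n}\Big(\prod_{i=1}^d\frac{a_{n_i-|k_i|}}{a_{n_i}}\Big)t_ke^{\mathtt ik\cdot x}.$$

These are the partial sums for $\alpha=0$ and the Fejér means for $\alpha=1$.

**Theorem 3.1.** If $\sigma_n^\alpha\to f$ in measure as $n\to\infty$, for some integer $\alpha\ge0$, then $f$ is a generalized generating function of $\{T_n\}$.

*Proof.* We form means of de la Vallée Poussin type. For $\nu\ge1$ and $0\le l\le\alpha$, put

$$w_l(\nu)=(-1)^{\alpha-l}\binom\alpha l\nu^{-\alpha}a_{(l+1)\nu}.$$

These weights are bounded in $\nu$. Since $a_j$ is a polynomial in $j$ with leading term $j^\alpha/\alpha!$, its $\alpha$th difference with step $\nu$ equals $\nu^\alpha$. That is,

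$$\sum_{l=0}^\alpha w_l(\nu)\frac{a_{(l+1)\nu-j}}{a_{(l+1)\nu}}=1\qquad(0\le j\le\nu).\tag{3.1}$$

Define

$$P_n=\sum_{l\in\{0,\dots,\alpha\}^d}\Big(\prod_iw_{l_i}(n_i)\Big)\sigma^\alpha_{((l_1+1)n_1,\dots,(l_d+1)n_d)}.$$

Then $\deg P_n\le(\alpha+1)n$, and (3.1) gives $\widehat P_n(k)=t_k$ for $|k|\le n$. The case $j=0$ of (3.1) shows that the weights add up to $1$. As they are bounded, $P_n\to f$ in measure. Take $Q_n=1$ in Definition 2.1. ∎

The first corollary recovers (1.2), the Hermitian eigenvalue theorem of [9], and the eigenvalue theorem of [15].

**Corollary 3.1.** If the $t_k$ are the Fourier coefficients of a finite $\mathbb H^{r\times r}$-valued measure on $\mathbb T^d$, then the density of its absolutely continuous part is a generalized generating function of $\{T_n\}$.

*Proof.* The Fejér kernels form an approximate identity, so the means of the absolutely continuous part converge in $L^1$. The singular part is the sum of a measure of arbitrarily small total variation and a measure carried by a compact null set. The means of the former are small in $L^1$. The means of the latter tend to $0$ in $L^1$ outside any neighborhood of that set. Hence the means of the singular part tend to $0$ in measure, and Theorem 3.1 applies. ∎

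The limit distributions in Corollary 3.1 all have a finite first moment. For generalized generating functions there is no such restriction.

**Corollary 3.2.** Let $d=1$. Every measurable $f$ with $G[f]$ Hermitian a.e. is the generalized generating function of a sequence $\{T_n\}$ with $t_k\to0$. In particular, every probability distribution on $\mathbb R$ is the limiting eigenvalue distribution of such a sequence.

*Proof.* Menshov's theorem [4, Chapter XV] states that every real measurable function, finite a.e., is the a.e. sum of a trigonometric series. The coefficients tend to $0$ by the Cantor–Lebesgue theorem. Applying this to the real components of $f$, we find $p_k\in\mathbb H^{r\times r}$ with $p_k\to0$ and $\sum_{|k|\le n}p_ke^{\mathtt ikx}\to f$ a.e.

Put $t_k=(p_k+p_{-k}^*)/2$. By (1.4) and $G[f]=G[f]^*$, the partial sums of the new series also tend to $f$ a.e. Theorem 3.1 applies. For the last assertion, take a real even scalar function $f$ with the given distribution. ∎

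Barbarino [3] showed that every measurable function is the symbol of some generalized locally Toeplitz sequence. In Corollary 3.2 the matrices are the sections of a single infinite Toeplitz matrix.

### 3.2 Abel Means

In this subsection $d=1$ and $\limsup_{k\to\infty}\|\mathcal M(t_k)\|^{1/k}\le1$. The Abel means define a harmonic function on the unit disk,

$$U(\tau e^{\mathtt ix})=\sum_{k\in\mathbb Z}\tau^{|k|}t_ke^{\mathtt ikx},\qquad0\le\tau<1.$$

**Theorem 3.2.** If $U$ has a finite nontangential limit $f(x)$ at $e^{\mathtt ix}$ for almost every $x$, then $f$ is a generalized generating function of $\{T_n\}$.

*Proof.* See Appendix A. ∎

**Corollary 3.3.** The boundary function of $U$ exists a.e. and is a generalized generating function in each of the following cases.

**(i)** The entries of $\sum_{k\ge0}\mathcal M(t_k)z^k$ belong to the Nevanlinna class of the disk.

**(ii)** The $t_k$ are the Fourier coefficients of a distribution that coincides with a locally finite measure on an open set of full Lebesgue measure. The boundary function is then the density of the absolutely continuous part of that measure.

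*Proof.* Functions of the Nevanlinna class have finite nontangential limits a.e. [18, Chapter VII], which gives (i).

For (ii), split the distribution by a smooth cutoff that is supported in the open set and equals $1$ near a given point. One part is a finite measure, to which Fatou's theorem applies. The Poisson integral of the other part tends to $0$ near that point, because the Poisson kernel and all its derivatives tend to $0$ uniformly away from the origin. ∎

Radial limits behave differently. The next two theorems identify the decay of the entries under which they suffice.

**Theorem 3.3.** Suppose $t_k=O(|k|^{-1/2})$.

**(i)** If $U(\tau e^{\mathtt ix})\to f(x)$ in measure as $\tau\to1$, then $f$ is a generalized generating function of $\{T_n\}$.

**(ii)** A measurable $f$ is a generalized generating function of $\{T_n\}$ if and only if the Fejér means $\sigma_n^1$ converge to $f$ in measure.

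*Proof.* See Appendix B. ∎

**Theorem 3.4.** Let $\omega(k)>0$ tend to infinity. There are real numbers $t_k=t_{-k}$, with $|t_k|\le\omega(k)k^{-1/2}$ for $k\ge1$, such that $U$ has a finite radial limit a.e., but $\frac1n\sum_sF(\lambda_s(T_n))$ has no limit for some continuous $F$ with compact support.

*Proof.* See Appendix C. ∎

### 3.3 Examples

In both examples $d=r=1$.

**Example 3.1.** Let $t_k=\mathtt i\operatorname{sgn}k+\mathtt j\,k|k|$. These entries are unbounded and do not commute. Summing the Abel series gives, for $x\ne0$,

$$f(x)=\cot\frac x2\Big(-1+\frac{\mathtt k}{2\sin^2(x/2)}\Big),\qquad f_\pm(x)=\pm\Big|\cot\frac x2\Big|\sqrt{1+\frac1{4\sin^4(x/2)}}.$$

Although $|f(x)|$ behaves like $4|x|^{-3}$ at the origin, (1.2) holds by Theorem 3.2.

**Example 3.2.** Let $t_0$ be real, and let $t_k=\sum_{l=1}^J\gamma_l\beta_l^k$ for $k\ge1$, with arbitrary quaternions $\gamma_l,\beta_l$. The autoregressive signal of [10] has this form, with one term and $|\beta_1|<1$. Put

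$$a(z)=\prod_l\big(1-2z\operatorname{Re}\beta_l+|\beta_l|^2z^2\big),\qquad Q(x)=|a(e^{\mathtt ix})|^2.$$

Since $\beta^2-2\beta\operatorname{Re}\beta+|\beta|^2=0$, the sequence $t*\widehat Q$ vanishes for large positive $k$. By Hermitian symmetry it also vanishes for large negative $k$. It is therefore the coefficient sequence of a polynomial $P$, and (1.2) holds with $f=PQ^{-1}$.

This includes exponentially growing entries, whose Abel means do not exist near the circle. Complex examples of this type were treated by Trench [14].

## 4 Concluding Remarks

We have shown that the quaternion Grenander–Szegő formula holds, together with all its banded Hermitian Toeplitz perturbations, exactly when the series of the entries has Padé-type approximants with denominators of degree $o(n)$ that converge in measure to $f$. This replaces integrability of the generating function by a necessary and sufficient condition.

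Two questions are left open. Theorem 2.1 does not describe all sequences whose eigenvalues merely have some limiting distribution. Also, the results on Abel means are proved only for one level, and it would be interesting to find multilevel versions.

## Appendix A. Proof of Theorem 3.2

For a $\mathbb C^{b\times b}$-valued function $\varphi(z)=\sum_{k\ge0}\gamma_kz^k$ analytic in the disk, let $\Delta_n(\varphi)=[\gamma_{k-l}]_{k,l=0}^{n-1}$, where $\gamma_k=0$ for $k<0$. For a nonempty closed set $E\subset\mathbb T$, consider the sawtooth region

$$\Omega_E=\{0\}\cup\{e^{\mathtt ix-y}:y>0,\ y\ge\operatorname{dist}(x,E)\}.$$

Such regions go back to Luzin and Privalov. Bounding singular values on the multiples of a Blaschke product, as in the next lemma, is a device from the theory of Hankel operators [1].

**Lemma A.1.** There is an absolute constant $C_0$ with the following property. If $\|\varphi\|\le M$ on $\Omega_E$, then for every $n$ the proportion of singular values of $\Delta_n(\varphi)$ exceeding $C_0M$ is at most $20\mu(E^c)$.

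*Proof.* Put $y(x)=\max\{1/n,\operatorname{dist}(x,E)\}$, a $1$-Lipschitz function. The curve $\Gamma$ given by $z(x)=e^{\mathtt ix-y(x)}$ lies in $\Omega_E$ and winds once around $0$. It satisfies $|z'(x)|\le\sqrt2$ a.e.

For $u,v\in\mathbb C^{bn}$, put $u(z)=\sum_lu_lz^l$ and $\tilde v(z)=\sum_kv_k^*z^{n-1-k}$. Cauchy's formula gives

$$v^*\Delta_n(\varphi)u=\frac1{2\pi\mathtt i}\int_\Gamma z^{-n}\tilde v(z)\varphi(z)u(z)\,dz.\tag{A.1}$$

Among the $20n$ nodes $x_l=\pi l/(10n)$, select those with $\operatorname{dist}(x_l,E)\ge1/(2n)$. The open arcs of length $\pi/(10n)$ centered at the selected nodes are disjoint and lie in $E^c$. So at most $20n\mu(E^c)$ nodes are selected. Let $B$ be the finite Blaschke product with simple zeros at the corresponding points $z(x_l)$. We claim that

$$|B(z)|\le e|z|^n\qquad(z\in\Gamma).\tag{A.2}$$

If $y(x)=1/n$, then $|z(x)|^n=e^{-1}$ and the claim is clear. Otherwise $y=y(x)=\operatorname{dist}(x,E)$ satisfies $1/n<y\le\pi$. The arc $|x'-x|\le y/2$ then contains at least $10ny/\pi-1\ge2ny$ nodes, and all of them are selected.

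For such a node, put $\zeta=x+\mathtt iy$ and $\zeta_l=x_l+\mathtt iy(x_l)$. Then $|\zeta-\zeta_l|\le y/\sqrt2$ and $|\zeta-\bar\zeta_l|\ge3y/2$. The map $\zeta\mapsto e^{\mathtt i\zeta}$ sends the upper half-plane into the disk. By the Schwarz–Pick lemma, the Blaschke factor of this node has modulus at most $\sqrt2/3<1/2$ at $z(x)$. Hence $|B(z(x))|\le4^{-ny}\le|z(x)|^n$, which proves (A.2).

Now require $u(z)$ to vanish at the zeros of $B$. This imposes at most $20bn\mu(E^c)$ linear conditions. Then $u=Bw$, where $w$ is analytic and has the same $H^2$ norm as $u$. By (A.1) and (A.2),

$$|v^*\Delta_n(\varphi)u|\le\sqrt2\,eM\int\|\tilde v(z(x))\|\,\|w(z(x))\|\,d\mu.$$

The Hardy–Littlewood maximal theorem bounds the $L^2$ norm of the radial maximal function of an $H^2$ function by an absolute constant times its $H^2$ norm [18, Chapter VII]. Apply it to each component of $\tilde v$ and $w$. The right-hand side is then at most $C_0M\|u\|\|v\|$, and the Courant–Fischer theorem completes the proof. ∎

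We turn to the theorem. Put $c_k=\mathcal M(t_k)$ and $\varphi(z)=c_0/2+\sum_{k\ge1}c_kz^k$. By (1.3) and (1.4), $\varphi+\varphi^*$ has the nontangential limit $G[f]$ a.e. Hence the scalar functions $\operatorname{Re}(\varphi_{pq}+\varphi_{qp})$ and $\operatorname{Im}(\varphi_{pq}-\varphi_{qp})$ have finite nontangential limits a.e.

If a harmonic function in the disk has finite nontangential limits a.e., then so does its conjugate [18, Chapter XIV, §1]. Thus $\varphi$ has a finite nontangential limit $\varphi^\circ$ a.e., and $G[f]=\varphi^\circ+(\varphi^\circ)^*$.

Fix $\epsilon\in(0,1)$. By Egorov's theorem there is a closed set $E$ with $\mu(E^c)<\epsilon$ such that

$$\varphi(e^{\mathtt ix'-y})\to\varphi^\circ(x)\quad\text{as }y\to0,\quad\text{uniformly for }x\in E,\ |x'-x|\le y.$$

Every nonzero $z\in\Omega_E$ lies in one of these cones, and $\tau z$ lies in the same cone for $0<\tau<1$. It follows that $\varphi(\tau z)\to\varphi(z)$ uniformly on $\Omega_E$ as $\tau\to1$. Near the circle this comes from the last display, and elsewhere from uniform continuity.

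We can therefore choose $\tau<1$ and $J$ such that $\psi(z)=c_0/2+\sum_{k=1}^J\tau^kc_kz^k$ satisfies $\|\varphi-\psi\|\le\epsilon$ on $\Omega_E$. Let

$$h(x)=\sum_{|k|\le J}\tau^{|k|}t_ke^{\mathtt ikx}.$$

Then $G[h]=\psi+\psi^*$ on the circle. So $\|G[f-h]\|\le2\epsilon$ a.e. on $E$, and $\rho(f-h)\le2\epsilon$.

Moreover, $\mathcal M(T_n-T_n[h])$ is permutation similar to $\Delta_n(\varphi-\psi)+\Delta_n(\varphi-\psi)^*$. Lemma A.1 gives

$$\rho(T_n-T_n[h])\le2\max\{20,C_0\}\,\epsilon\qquad\text{for every }n.$$

Condition (ii) of Theorem 2.1 follows. ∎

## Appendix B. Proof of Theorem 3.3

Let $c_k=\mathcal M(t_k)$, and choose $K$ with $\|c_k\|_F\le K|k|^{-1/2}$ for $k\ne0$.

*Part (i).* We use Karamata's method of polynomial approximation. Put

$$v(\xi)=\min\{1,\max\{2-\xi,0\}\},\qquad P_n=\sum_kv(|k|/n)\,t_ke^{\mathtt ikx}.$$

Then (2.1) holds with $Q_n=1$ and $L=2$. It remains to show that $P_n\to f$ in measure.

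The function $(v(-\log s)-s)/(s(1-s))$ equals $1/s$ near $s=1$ and $-1/(1-s)$ near $s=0$. It is therefore continuous on $[0,1]$. Approximate it uniformly within $\eta$ by a real polynomial $p$, and write

$$w(s)=s+s(1-s)p(s)=\sum_{j=1}^Jw_js^j.$$

Then $\sum_jw_j=1$ and $|v(\xi)-w(e^{-\xi})|\le\eta\,\xi e^{-\xi}$ for $\xi\ge0$.

The function $W_n(x)=\sum_jw_jU(e^{-j/n}e^{\mathtt ix})$ tends to $f$ in measure. By Parseval's identity,

$$\int\|G[P_n-W_n]\|_F^2\,d\mu\le\frac{2K^2\eta^2}{n^2}\sum_{k\ge1}ke^{-2k/n}\le\frac{K^2\eta^2}2.$$

Since $\eta$ is arbitrary, $P_n\to f$ in measure.

*Part (ii).* Sufficiency is Theorem 3.1. For necessity, fix $\epsilon\in(0,1)$ and take $h$ as in Theorem 2.1(ii). Put $c_k'=\mathcal M(t_k-\widehat h(k))$ and $A=[c'_{k-l}]_{k,l=0}^{n-1}$.

Let $V(x)$ be the $bn\times b$ matrix with blocks $n^{-1/2}e^{-\mathtt ikx}I_b$, $0\le k<n$. Then $V^*V=I$ and $\int VV^*d\mu=I/n$. Define

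$$S=V^*AV=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)c_k'e^{\mathtt ikx},\qquad R=AV-VS.$$

We have $\|R\|_F^2=\|AV\|_F^2-\|S\|_F^2$, and $c_k'=c_k$ for all but finitely many $k$. Hence

$$\int\|R\|_F^2\,d\mu=\sum_{|k|<n}\frac{|k|}n\Big(1-\frac{|k|}n\Big)\|c_k'\|_F^2\le K^2+o(1).$$

Let $\Pi$ be the spectral projection of $A$ for the eigenvalues of modulus greater than $\epsilon$, and put $Z=\Pi V$. For large $n$ the rank of $\Pi$ is at most $\epsilon bn$, so $\int\|Z\|_F^2d\mu\le\epsilon b$. The matrix

$$V^*(I-\Pi)AV=(I-Z^*Z)S-Z^*R$$

has norm at most $\epsilon$. Outside a set of measure at most $2\epsilon b$ we have $\|Z\|^2\le1/2$, and there

$$\|S\|\le2\epsilon+2\|Z\|\,\|R\|.$$

For large $n$, the Cauchy–Schwarz inequality gives $\int\|Z\|\|R\|\,d\mu\le\sqrt{\epsilon b(K^2+1)}$. By Markov's inequality, $\limsup\rho(S)\le C\epsilon^{1/4}$, where $C$ depends only on $b$ and $K$.

Finally, $S-G[\sigma^1_{n-1}-h]\to0$ uniformly, because the Fejér means of $h$ tend to $h$ uniformly. Thus $\limsup\rho(\sigma_n^1-f)\le\epsilon+C\epsilon^{1/4}$. Letting $\epsilon\to0$ completes the proof. ∎

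## Appendix C. Proof of Theorem 3.4

Polynomial approximation is a classical way to control the radial behavior of an analytic function; compare [8]. We combine it with Rudin–Shapiro polynomials to keep the coefficients small. We may assume $\omega(k)\le\sqrt k$. Put $\epsilon_0=1/200$ and $\epsilon_j=2^{-j}\epsilon_0$ for $j\ge1$.

The set $K_j=\{0\}\cup\{z:0<|z|\le1,\ |\arg z|\ge\epsilon_j\}$ is compact and has connected complement. For $\eta>0$, the function $1/(1-z/\eta)$ is analytic near $K_j$, and

$$\Big|\frac z{1-z/\eta}\Big|\le\frac\eta{\sin\epsilon_j}\qquad(z\in K_j).$$

Take $\eta$ small and approximate $1/(1-z/\eta)$ on $K_j$ by a polynomial $p$, using Runge's theorem. By symmetry of $K_j$, we may take $p$ with real coefficients. Then $\psi_j(z)=zp(z)/p(0)$ satisfies

$$\psi_j(z)=z+O(z^2),\qquad|\psi_j|\le\epsilon_j\ \text{ on }K_j.$$

Let $D_j$ be the degree of $\psi_j$, and let $M_j$ be the largest modulus of its coefficients.

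For $N_j$ a power of two, there is a polynomial $R_j(z)=N_j^{-1/2}\sum_{k<N_j}\pm z^k$ with $|R_j|\le\sqrt2$ on the closed disk [11]. Define

$$\varphi_j(z)=\psi_j(z^{N_j})R_j(z),\qquad g_j(x)=2\operatorname{Re}\sum_{i<j}\varphi_i(e^{\mathtt ix}).$$

The frequencies of $\varphi_j$ lie in $[N_j,(D_j+1)N_j)$, and its coefficients have modulus at most $M_jN_j^{-1/2}$.

Outside the set $X_j=\{x:|\arg e^{\mathtt iN_jx}|<\epsilon_j\}$, which has measure $\epsilon_j/\pi$, we have

$$\sup_{0\le\tau\le1}|\varphi_j(\tau e^{\mathtt ix})|\le\sqrt2\,\epsilon_j.\tag{C.1}$$

In particular $\rho(g_j)\le3\epsilon_0$, whatever the $N_i$ are. By Lemma 1.1(iv), we can choose the $N_j$ recursively, so large that

- $N_j\ge(D_{j-1}+1)N_{j-1}$ for $j\ge2$;
- $\omega(k)\ge M_j\sqrt{D_j+1}$ for all $k\ge N_j$;
- $\rho(T_n[g_j])\le4\epsilon_0$ for all $n\ge N_j$.

Let $t_k=t_{-k}$ be the $k$th coefficient of $\sum_j\varphi_j$. The first two conditions give $|t_k|\le\omega(k)k^{-1/2}$. By the Borel–Cantelli lemma, almost every $x$ lies in only finitely many $X_j$. For such $x$, (C.1) shows that $\sum_j\varphi_j(\tau e^{\mathtt ix})$ converges uniformly in $\tau\in[0,1]$. Hence $U=2\operatorname{Re}\sum_j\varphi_j$ has a finite radial limit a.e.

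For $n=N_j$, we have $T_n=T_n[g_j]$, so $\rho(T_n)\le0.02$.

For $n=2N_j$, we have $T_n=T_n[g_j]+Y$, where $Y$ is generated by $2\operatorname{Re}\big(e^{\mathtt iN_jx}R_j(e^{\mathtt ix})\big)$. This matrix satisfies

$$\|Y\|\le2\sqrt2,\qquad\|Y\|_F^2=\frac2{N_j}\sum_{k=N_j}^{2N_j-1}(2N_j-k)=N_j+1>\frac n2.$$

If $\rho(Y)\le1/20$, then $\|Y\|_F^2/n\le8/20+1/400<1/2$, a contradiction. Hence $\rho(Y)>0.05$, and so $\rho(T_n)>0.03$.

Take a continuous $F$ with values in $[0,1]$ that equals $1$ on $[-0.02,0.02]$ and vanishes outside $[-0.03,0.03]$. Then $\frac1n\sum_sF(\lambda_s(T_n))$ is at least $0.98$ for $n=N_j$ and less than $0.97$ for $n=2N_j$. So it has no limit. ∎

## References

[1] V. M. Adamyan, D. Z. Arov and M. G. Krein, Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem, Math. USSR-Sb., 15 (1971), 31–73.

[2] G. A. Baker and P. Graves-Morris, Padé Approximants, 2nd ed., Cambridge University Press, 1996.

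[3] G. Barbarino, Equivalence between GLT sequences and measurable functions, Linear Algebra Appl., 529 (2017), 397–412.

[4] N. K. Bary, A Treatise on Trigonometric Series, Vols. I and II, Pergamon Press, 1964.

[5] J. M. Bogoya, A. Böttcher and S. M. Grudsky, Eigenvalues of Hermitian Toeplitz matrices with polynomially increasing entries, J. Spectr. Theory, 2 (2012), 267–292.

[6] C. Garoni and S. Serra-Capizzano, Generalized Locally Toeplitz Sequences: Theory and Applications, Vols. I and II, Springer, 2017 and 2018.

[7] U. Grenander and G. Szegő, Toeplitz Forms and Their Applications, University of California Press, 1958.

[8] J.-P. Kahane and Y. Katznelson, Sur le comportement radial des fonctions analytiques, C. R. Acad. Sci. Paris, 272 (1971), 718–719.

[9] A. Lailoune, V. Loi and S. Serra-Capizzano, Weyl distributions, spectral properties, and circulant approximation results for quaternion block multilevel Toeplitz matrix sequences, arXiv:2511.22422.

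[10] X.-L. Lin, M. K. Ng and J. Pan, Hermitian quaternion Toeplitz matrices by quaternion-valued generating functions, arXiv:2504.15073.

[11] W. Rudin, Some theorems on Fourier coefficients, Proc. Amer. Math. Soc., 10 (1959), 855–859.

[12] A. B. Simas and J. Wallin, Local asymptotic normality for spectral-tail likelihoods under fixed-domain sampling, arXiv:2610.09105.

[13] P. Tilli, A note on the spectral distribution of Toeplitz matrices, Linear Multilinear Algebra, 45 (1998), 147–159.

[14] W. F. Trench, Spectral distribution of Hermitian Toeplitz matrices formally generated by rational functions, Contemp. Math., 323 (2003), 323–327.

[15] E. E. Tyrtyshnikov and N. L. Zamarashkin, Toeplitz eigenvalues for Radon measures, Linear Algebra Appl., 343/344 (2002), 345–354.

[16] N. L. Zamarashkin and E. E. Tyrtyshnikov, Distribution of eigenvalues and singular values of Toeplitz matrices under weakened conditions on the generating function, Sb. Math., 188 (1997), 1191–1201.

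[17] F. Zhang, Quaternions and matrices of quaternions, Linear Algebra Appl., 251 (1997), 21–57.

[18] A. Zygmund, Trigonometric Series, 2nd ed., Vols. I and II, Cambridge University Press, 1959.
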